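# Limits of gradients: a least derivate container exists exactly in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Abstract.** When smooth functions approximate a locally Lipschitz function $f$, their gradients accumulate on a set-valued map, a derivate container of $f$ in the sense of Warga. This map depends on the approximation. We prove that a function of two variables always has a least container. We describe it in terms of level sets, and we find all limits of graphs of locally bounded gradients in the plane. In three or more variables we construct a Lipschitz function that has no least container.

**Key words:** extension of differentiation, derivate container, Clarke's gradient, graphical convergence, double obstacle problem.

**AMS Subject Classification:** 49J52, 26B05, 41A29, 35R35.

## 0. Introduction.

Samborski [9] extends the classical gradient by closure in certain metric spaces of convex-valued maps, and obtains Clarke's gradient $\partial_C f$ [2] on the domain of the extension. There the convexity of the values is part of the space. We ask what the closure is when convexity is not imposed. If smooth functions $f_k$ tend to $f$, on which sets can the graphs of $\nabla f_k$ accumulate?

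These sets are the derivate containers of Warga [11]. Take for example $f(x)=\big||x_1|+x_2\big|$. Its Clarke gradient at the origin is the square $[-1,1]^2$. If each absolute value is smoothed separately, the gradients stay in the two triangles $|p_1|\le |p_2|\le 1$. Multiplier rules and inverse function theorems hold for every container, and a smaller container gives a stronger statement. So one wants to know whether there is a least one. It would be a derivative that depends on $f$ alone and inherits the classical calculus by passage to the limit.

Bounds on both sides are known. Czarnecki and Rifford [3] proved that $\partial_Cf$ is itself a limit of graphs of gradients. Every container contains the limiting subgradients and supergradients of $f$ [8, Section 2.5], and also the homological subdifferential of Vichery [10]. These results do not say whether the vectors that can be avoided one at a time can all be avoided by a single approximation.

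We answer this question in every dimension. In the plane a least container $Df$ always exists (Theorem 3.1). A vector $p$ lies outside $Df(x)$ exactly when, near $x$, the function $f-\langle p,\cdot\rangle$ is open at a linear rate and its superlevel sets are connected at a linear rate. The limits of graphs of gradients are exactly the closed, locally bounded maps with connected values that contain $Df$. This also determines which functions are limits of smooth approximate solutions of a first order differential inequality, with no convexity assumption.

For $n\ge3$ a least container need not exist (Theorem 4.1). The obstruction is a braid formed by four lines of saddle points.

The planar approximation solves a double obstacle problem between the envelopes of Lasry and Lions [7]. Elliptic replacement has been used to smooth planar homeomorphisms in [4], and a double obstacle problem is used for monotone Sobolev functions in [12]. The last step of our planar proof is Radó's classical argument on the level lines of a harmonic function.

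## 1. Preliminaries and Notations.

Throughout, $X\subset\mathbb R^n$ is open and $f:X\to\mathbb R$ is locally Lipschitz. We write $B(x,\rho)$ for the closed ball, $gr$ for the graph and $co$ for the convex hull. A vector $p$ is a *proximal supergradient* of $f$ at $z$ if
$$f(z')\le f(z)+\langle p,z'-z\rangle+O(|z'-z|^2).$$
The reverse inequality defines *proximal subgradients*.

Let $(f_k)$ be a sequence in $C^1(X)$. Denote by $\Gamma^+(x)$ the set of all cluster points, and by $\Gamma^-(x)$ the set of all limits, of sequences $\nabla f_k(x_k)$ with $x_k\to x$. If $\Gamma^+=\Gamma^-=\Gamma$, the gradients *converge graphically* to $\Gamma$.

The sequence is a *smoothing* of $f$ if $f_k\to f$ locally uniformly and the gradients are bounded on each compact set, uniformly in $k$. The map $\Gamma^+$ of a smoothing is called a *container* of $f$. It is locally bounded and has a closed graph. The $f_k$ can always be replaced by $C^\infty$ functions without changing $\Gamma^\pm$, and we do so without comment. Mollification gives a container contained in $\partial_Cf$.

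## 2. The map $Df$.

**DEFINITION 2.1.** A point $x$ is *regular* for a function $v$ if there are a neighborhood $U$ of $x$ and positive constants $C,\rho_0$ with the following properties.

(R1) For $y\in U$ and $0<\rho<\rho_0$,
$$\max_{B(y,\rho)}v\ge v(y)+\rho/C,\qquad \min_{B(y,\rho)}v\le v(y)-\rho/C .$$

(R2) For $y,y'\in U$ and $c<\min(v(y),v(y'))$, the points $y,y'$ are joined by a path in $\{v>c\}\cap B(y,C|y-y'|)$.

**DEFINITION 2.2.** $Df(x)$ is the set of $p\in\mathbb R^n$ such that $x$ is not regular for $f-\langle p,\cdot\rangle$.

**PROPOSITION 2.1.** *If $C^1$ functions $f_k$ tend to $f$ locally uniformly, then $Df\subset\Gamma^-$. In particular $Df\subset\partial_Cf$.*

*Proof.* Let $p\notin\Gamma^-(x)$, and put $v=f-\langle p,\cdot\rangle$, $v_k=f_k-\langle p,\cdot\rangle$. Along a subsequence, $|\nabla v_k|\ge\alpha$ on $B(x,\alpha)$ for some $\alpha>0$. The flow of $\nabla v_k/|\nabla v_k|^2$ increases $v_k$ at unit rate and has speed at most $1/\alpha$. This gives (R1) for $v_k$ with $C=1/\alpha$, and hence for $v$.

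Let $L$ be a Lipschitz constant of $v$, let $y,y'$ be close to $x$, and let $c<c'<\min(v(y),v(y'))$. For large $k$ we have $v_k>c'$ at $y$ and $y'$, and $v_k\ge c'-L|y-y'|$ on the segment between them. Move each point $z$ of the segment along the flow for the time $(c'-v_k(z))_+$. The resulting path joins $y$ to $y'$ within $B(y,(1+L/\alpha)|y-y'|)$. On it $v_k\ge c'$, so $v>c$ for large $k$. $\square$

**REMARK 2.1.** For $n=1$, condition (R1) makes $v$ monotone near $x$, with difference quotients bounded away from zero. Hence $Df=\partial_Cf$, and this is the least container.

## 3. Gradient in $\mathbb R^2$.

**THEOREM 3.1.** *Let $n=2$.*

i) *There is a smoothing of $f$ whose gradients converge graphically to $Df$. Thus $Df$ is the least container of $f$.*

ii) *A map $\Gamma$ is the graphical limit of the gradients of some smoothing of $f$ if and only if it is locally bounded, has a closed graph and connected values, and contains $Df$.*

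iii) *For locally Lipschitz $f,g$ and real $\lambda$,*
$$co\,Df=\partial_Cf,\qquad D(\lambda f)=\lambda Df,$$
$$D(f+g)\subset Df+Dg,\qquad D(fg)\subset f\,Dg+g\,Df .$$

iv) *Let $\Phi$ be continuous on $X\times\mathbb R\times\mathbb R^2$. There is a smoothing with $\Phi(x,f_k,\nabla f_k)_+\to0$ locally uniformly if and only if $\Phi(x,f(x),p)\le0$ for all $x\in X$ and $p\in Df(x)$.*

*Proof.* i) Suppose first that $f$ is $L$-Lipschitz on the whole plane. Let $g_\lambda$ be the functions given by Theorem A1 of the Appendix. In view of Proposition 2.1, it suffices to derive a contradiction from the following assumptions: $\lambda_k\to0$, $x_k\to x$, $\nabla g_{\lambda_k}(x_k)\to p$, and $x$ is regular for $v=f-\langle p,\cdot\rangle$.

Put
$$v_k(y)=\frac{v(x_k+\lambda_ky)-v(x_k)}{\lambda_k},\qquad w_k(y)=\frac{g_{\lambda_k}(x_k+\lambda_ky)-f(x_k)}{\lambda_k}-\langle p,y\rangle .$$
By Theorem A1, $|w_k-v_k|\le L^2$, and a subsequence of $(w_k)$ converges in $C^1_{loc}(\mathbb R^2)$ to a function $w$. We have $\nabla w(0)=0$, and $w$ has the following properties.

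(W1) *The gradient of $w$ is bounded and uniformly continuous, and $w$ is harmonic on the open set $\{|\nabla w|<1/C\}$.*

Indeed, by (R1) every proximal subgradient or supergradient of $v$ at a point of $U$ has norm at least $1/C$. So, on a fixed disc and for large $k$, the function $w_k$ is harmonic wherever $|\nabla w_k|<1/C$.

(W2) *The oscillation of $w$ on every disc of radius $C(2L^2+1)$ is at least $1$.*

This follows from (R1) for $v_k$.

(W3) *For every $c$, any two points where $w>c+2L^2+1$ are joined in $\{w>c\}$.*

Indeed, for large $k$, (R2) joins them in $\{v_k>c+L^2+1\}$ inside a disc independent of $k$. On such a path $w_k>c+1$, and so $w>c$.

**STATEMENT 3.1.** *A function with properties (W1) and (W2) has no local extremum. It is unbounded on every component of $\{w>c\}$ and of $\{w<c\}$.*

*Proof.* Near a local extremum $w$ is harmonic, hence constant. The interior of $\{\nabla w=0\}$ is then nonempty. It is also closed, because $w$ is analytic near each point of its closure. So $w$ is constant, contrary to (W2).

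Suppose that $w$ has a finite supremum $h>c$ on a component of $\{w>c\}$. Take points $y_i$ of this component with $w(y_i)\to h$. Since $\nabla w$ is bounded, the component contains discs of a fixed radius about the $y_i$. A subsequence of $w(y_i+\cdot)$ converges in $C^1_{loc}$ to a function that satisfies (W1) and (W2) and has a local maximum at $0$. This is impossible. The same argument applies to $-w$. $\square$

Take $c=w(0)$. By Statement 3.1 and (W3), the set $\{w>c\}$ is connected. Near $0$ the function $w$ is harmonic and nonconstant, and $\nabla w(0)=0$. Hence $w-c=\operatorname{Re}\zeta^d$ in a conformal coordinate $\zeta$, with $d\ge2$.

There is therefore a Jordan curve that leaves $0$ through one positive sector, returns through another, and lies in $\{w>c\}$ except at $0$. It has a negative sector on each side. So it encloses a component of $\{w<c\}$, contrary to Statement 3.1. This proves i) for Lipschitz functions on the plane. Since the definition of $Df$ is local, it also shows that $gr\,Df$ is always closed.

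In the general case, exhaust $X$ by compact sets $X_k\subset\operatorname{int}X_{k+1}$, and extend $f|_{X_{k+1}}$ to a Lipschitz function on the plane. We obtain $f_k$ such that, over $X_k$, we have $|f_k-f|<1/k$ and $gr\,\nabla f_k$ lies within $1/k$ of $gr\,Df$. As $Df$ is locally bounded, $(f_k)$ is a smoothing, and $\Gamma^+\subset Df\subset\Gamma^-$.

ii) For necessity, only connectedness needs proof. Suppose $\Gamma(x)$ is covered by two disjoint open sets and meets both. For small $\rho$ and large $k$, the same is true of the connected set $\nabla f_k(B(x,\rho))$, which is impossible.

For sufficiency we use nested bumps, as in the study of ranges of gradients [1]. Fix $k$ and a finite $1/k$-net $(x_i,p_i)$ of the part of $gr\,\Gamma$ over $X_k$. The open $1/k$-neighborhood $O_i$ of $\Gamma(x_i)$ is connected. By i), there is a smooth $g$ with $\nabla g(x_i)\in O_i$ such that, over $X_k$, we have $|g-f|<1/k$ and $gr\,\nabla g$ lies within $1/k$ of $gr\,\Gamma$.

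Choose disjoint small discs, within $1/k$ of the respective $x_i$, on which $\nabla g\in O_i$. Let $y_i$ be their centers, and let $\chi$ be a cut-off function equal to $1$ near $0$. Add to $g$ the function
$$\chi\big((y-y_i)/\rho\big)\,\langle q,y-y_i\rangle .$$
This shifts $\nabla g(y_i)$ by $q$. It changes $\nabla g$ by $O(|q|)$, and only in a disc of radius $O(\rho)$. Finitely many such steps, with small $q$ and rapidly decreasing $\rho$, move $\nabla g(y_i)$ to $p_i$ along a path in $O_i$. Throughout, $\nabla g$ stays in $O_i$ on the $i$-th disc, and $g$ changes as little as we wish. The resulting functions $f_k$ form the required smoothing.

iii) Apply the mean value theorem to the smoothing of i). It gives $\nabla f(x)\in co\,Df(x)$ at points of differentiability, and hence $\partial_Cf\subset co\,Df$. The other relations follow by applying the classical rules to the smoothings of i) and using Proposition 2.1.

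iv) Necessity follows from Proposition 2.1, and sufficiency from i). $\square$

## 4. Gradient in $\mathbb R^n$, $n\ge3$.

**THEOREM 4.1.** *For every $n\ge3$ there are a positively homogeneous Lipschitz function $f$ on $\mathbb R^n$ and four containers $\Gamma_1,\dots,\Gamma_4$ of $f$ with the following property. On no neighborhood of the origin does $f$ have a container contained in all four. In particular, $f$ has no least container.*

*Proof.* It suffices to treat $n=3$. For larger $n$, add variables on which nothing depends, and restrict smoothings to $\mathbb R^3$. We write points as $x=(y,t)$ with $y\in\mathbb R^2=\mathbb C$, and call $t$ the time.

The function will have four saddles that move uniformly and collide at $t=0$. Its level sets before and after the collision differ by three half-turns. A smoothing can keep any one saddle on its line and lead the others around it. It cannot keep them all, because two points in uniform motion turn about each other by less than a half-turn. However, a smoothing may have many additional saddles, so the proof has to work with the connectivity of level sets.

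**The function.** Put $m(y)=|y|\sin(5\arg y)$ and $S(y)=|y|\sin(2\arg y)$. Take a real monic polynomial of degree five with four real critical points $z_1<\dots<z_4$. Using radial cut-offs, replace its imaginary part by the leading homogeneous term near infinity and near each $z_j$. If this is done far enough out, and close enough to the $z_j$, no critical point is created.

Radial changes of variable at these five places then give a Lipschitz function $u$. It equals $m$ near infinity and $\pm S(y-z_j)$ near $z_j$, is smooth without critical points elsewhere, and vanishes on the real axis.

As $u$ has no local extremum, its zero set contains no closed curve. So this set consists of the real axis and four disjoint unbounded curves that cross the axis at the $z_j$. These curves cut the plane into five columns, numbered $0,\dots,4$ from left to right. The axis cuts each column into a *valley*, where $u<0$, and a *hill*, where $u>0$. Near infinity these ten regions are sectors.

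In each of the four regions adjacent to $z_j$ choose a path, called an *arm* of $z_j$. It starts from $z_j$ along the bisector and ends with the bisecting ray of the sector. On the arm, $|u(y)|\ge c|y-z_j|$. Here $c>0$ is a constant, which we decrease when necessary.

Let $\beta_j$ be cut-off functions with disjoint supports, with $\beta_j=1$ near $z_j$. Put $b_j=jb$ and $u_s=u+s\sum b_j\beta_j$ for $|s|\le1$. Fix $b\in(0,1/100)$ so small that $u_s$ has no new critical points, and that on the arms of $z_j$ the difference $u_s-sb_j$ has the sign of $u$ and modulus at least $c|y-z_j|$.

Let $a_1,\dots,a_4$ be $(1,0),(0,1),(-1,0),(0,-1)$, and put $\nu_j=(a_j,1)$. Any three of the $\nu_j$ are linearly independent, and
$$\nu_1+\nu_3=\nu_2+\nu_4,\qquad b_1+b_3\ne b_2+b_4. \tag{4.1}$$

Let $y_j(s)$ be $a_j$ rotated through the angle $3\pi(s-1)/2$, so that $y_j(\pm1)=\pm a_j$. Choose a smooth family of diffeomorphisms $h_s$ of the plane, equal to the identity outside a fixed disc, with $h_s(y)=y-z_j+y_j(s)$ near $z_j$. Put $U_s=u_s\circ h_s^{-1}$ and
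$$f(y,t)=|t|\,U_{\operatorname{sign}t}(y/|t|),\qquad f(y,0)=m(y).$$

This function is homogeneous and Lipschitz. Off the four lines $\mathbb R\nu_j$ it is smooth, with $|\nabla_yf|\ge c$. Near a point of $\mathbb R\nu_j$ other than the origin it equals $b_jt\pm S(y-a_jt)$. At each time $t\neq 0$ the transported arms start from $a_jt$, and
$$\pm\big(f(y,t)-b_jt\big)\ge c|y-a_jt| \tag{4.2}$$
on them, with $+$ for hills and $-$ for valleys.

Fix $R\ge20$ such that, for $|y|\ge R/2$, we have $h_s(y)=y$ and $U_s=m$, and the arms are rays. The bisecting rays of the valley and the hill of column $k$ meet the circle $|y|=R$ at *marked points* $V_k$ and $P_k$ respectively.

**The containers.** Let $\chi$ be a cut-off function on the plane, equal to $1$ on $B(0,4)$ and supported in $B(0,5)$. Transport $U_s$ by the time-one map of the vector field $\chi\cdot(sa_j-y_j(s))$. The result $U^j_s$ equals $U_s$ for $s=\pm1$, and its $j$-th singular point is $sa_j$.

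Take a smooth positive function $\rho(t)$ with $|t|\le\rho(t)\le\max(1,|t|)$, and form $\rho\,U^j_{t/\rho}(y/\rho)$. This function equals $f$ outside a compact set. It is singular only on four curves $y=Y_k(t)$, and $Y_j(t)=a_jt$. In a tube of fixed radius about the $k$-th curve it equals $b_kt\pm S(y-Y_k(t))$. In these tubes replace $S$ by a smooth function equal to $S$ outside a very small disc. We obtain a smooth Lipschitz function $F_j$ with $F_j-f$ bounded. Let $\Gamma_j$ be the container of the smoothing $F_j(kx)/k$, $k\to\infty$.

For $q=(p,\tau)\in\mathbb R^2\times\mathbb R$ put $d_j(q)=\langle q,\nu_j\rangle-b_j$, and let
$$E_j=\{q:\ |p|<4r,\ 0<|d_j(q)|<2r\}.$$
Fix a small positive $r\le\min(c/4,\,b/20)$. Then no plane $\{d_k=0\}$ meets any $E_j$.

Moreover $\nabla F_j$ never lies in $E_j$. Outside the tubes, $|p|\ge c$. In the $j$-th tube, $d_j=0$. In the other tubes, $\tau=b_k-\langle p,Y_k'\rangle$, so $|d_j|\ge b-O(r)>2r$ when $|p|<4r$. Hence the values of $\Gamma_j$ miss the open set $E_j$.

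Outside a compact set, $\nabla F_j$ misses all four sets $E_k$. For $x\ne0$, the set $\Gamma_j(x)$ is either $\{\nabla f(x)\}$, with $|\nabla_y f(x)|\ge c$, or lies in a plane $\{d_k=0\}$. So its convex hull also misses all the $E_k$.

**Reduction.** Suppose that a smoothing $(f_k)$ near the origin has its container in all the $\Gamma_j$. Glue $f_k$ to $F_1(kx)/k$ with a fixed cut-off function, equal to $1$ near the origin and with small support. The remarks above give a constant $L\ge1$ with the following property. For every $\varepsilon>0$ there is a smooth $g$ on $\mathbb R^3$ such that
$$\begin{gathered}|g-f|\le\varepsilon,\qquad |\nabla g|\le L,\qquad g=m(y)\ \text{ for } |y|\ge R,\ |t|\le1,\\ \nabla g\notin\{|p|\le3r,\ \varepsilon\le|d_j|\le r\},\qquad j=1,\dots,4.\end{gathered} \tag{4.3}$$
We show that this is impossible for small $\varepsilon$. All constants below are independent of $g$ and $\varepsilon$, and $\varepsilon$ is chosen last.

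A *test function of type $j$* is a function $\theta(y,t)=\theta_0(y-a_jt)+b_jt$, where $\theta_0$ is $2r$-Lipschitz and $|\theta_0(0)|\le1$. It satisfies $|\theta|<|y|/4$ for $|y|\ge R$, $|t|\le1$. So at these times $g-\theta$ is large and negative at each $V_k$ and on the ray beyond it. It is large and positive at each $P_k$ and on the ray beyond it. A marked point may thus be taken at any time in $[-1,1]$.

We say that $\theta$ *joins the valleys* at time $t$ if $V_{j-1}$ and $V_j$ are joined in the plane set $\{g(\cdot,t)<\theta(\cdot,t)\}$. It *joins the hills* if $P_{j-1}$ and $P_j$ are joined in $\{g(\cdot,t)>\theta(\cdot,t)\}$. These two pairs alternate on the circle, so two such paths, prolonged by their rays, must meet. In particular no $\theta$ does both at the same time.

Given a time $t_0\in[-1,1]$, we write $e=e(t)=2\varepsilon|t-t_0|$. The next statement is an elementary, approximate analogue of the propagation of singularities in [5].

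**STATEMENT 4.1.** *Suppose that a test function $\theta$ of type $j$ does not join the valleys at time $t_0$. Then $V_0,\dots,V_{j-1}$ lie in one component of $G=\{g<\theta-e\}\subset\mathbb R^3$, and $V_j,\dots,V_4$ lie in another. The same holds for hills and the set $\{g>\theta+e\}$.*

*Proof.* Put $W^\pm=\{g<\theta\pm2\varepsilon(t-t_0)\}$. The gradient of $\theta\pm2\varepsilon(t-t_0)$ lies almost everywhere in the disc $\Delta=\{|p|\le2r,\ d_j=\pm2\varepsilon\}$. By (4.3), the distance from $\nabla g$ to $\Delta$ is at least $\varepsilon/2$.

Let $Z(x)$ be the unit vector pointing from $\nabla g(x)$ to the nearest point of $\Delta$. This field is locally Lipschitz, and $\langle\nabla g-q,Z\rangle\le-\varepsilon/2$ for all $q\in\Delta$. Mollifying $\theta$, we see that $g-\theta\mp2\varepsilon(t-t_0)$ decreases along the flow of $Z$ at rate at least $\varepsilon/2$. The flow keeps a loop of $W^\pm$ inside $W^\pm$, and carries any disc spanning it into $W^\pm$. Hence $H_1(W^\pm)=0$.

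Let $\Sigma$ be the common section of $W^+$ and $W^-$ at time $t_0$. The class $\xi=[V_{j-1}]-[V_j]\in H_0(\Sigma)$ is nonzero. Let $A^\pm$ and $B^\pm$ be the kernels of the maps from $H_0(\Sigma)$ to $H_0(W^\pm\cap\{t\ge t_0\})$ and $H_0(W^\pm\cap\{t\le t_0\})$ respectively. Clearly $A^-\subset A^+$. The Mayer–Vietoris sequence gives
$$A^+\cap B^+=A^-\cap B^-=0 .$$

By (4.2), on the two valley arms of the $k$-th saddle at a time $t_1$,
$$g-\theta\le(b_k-b_j)t_1+2r|a_k-a_j|\,|t_1|+2. \tag{4.4}$$
These arms are reached from $V_{k-1}$ and $V_k$ by going far out along the rays and then changing the time. Taking $k=j$ and $t_1\to\pm\infty$ shows that $\xi\in A^+\cap B^-$. For $k\ne j$, taking $(b_k-b_j)t_1\to-\infty$ shows that $V_{k-1}$ and $V_k$ are joined in $G$.

The kernel of $H_0(\Sigma)\to H_0(G)$ is $A^-+B^+$. Suppose $\xi=\xi'+\xi''$ with $\xi'\in A^-$ and $\xi''\in B^+$. Then $\xi''=\xi-\xi'\in A^+\cap B^+=0$. Hence $\xi\in A^-\cap B^-=0$, a contradiction. So $V_{j-1}$ and $V_j$ are not joined in $G$. The proof for hills is symmetric. $\square$

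Applying the statement with another time in place of $t_0$, we obtain the following rule. We use it only when $|\theta_0(0)|\le 1/2$.

(T) *If $\theta$ joins the valleys at time $t_0$, then $\theta+e(t_1)$ joins them at time $t_1$, for every $t_1\in[-1,1]$. The same holds for hills, with $\theta-e(t_1)$.*

A *gate of type $j$* at time $t_0$ is a pair $(\theta^-,\theta^+)$ of test functions of type $j$ such that, at this time, $\theta^+$ does not join the valleys and $\theta^-$ does not join the hills. We associate with it the sets
$$G^-=\{g<\theta^+-e\},\qquad G^+=\{g>\theta^-+e\}.$$

**STATEMENT 4.2.** *Let $I\subset[-1,1]$ be an interval, let $\ell:I\to B(0,2)$ be affine, and let $0<\eta\le1$. Suppose a gate satisfies $\theta^+-\theta^->2e$ on the set $Y=\{t\in I,\ |y-\ell(t)|>\eta\}$. Then:*

a) *at each time $t\in I$, some point of $B(\ell(t),\eta)$ lies outside $G^-\cup G^+$;*

b) *a loop in $Y$ made of one path in $G^-$ and one path in $G^+$ has winding number zero about the line $y=\ell(t)$.*

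*Proof.* Note that $Y\subset G^-\cup G^+$. Let $\mathcal V$ be the component of $G^-$ containing $V_{j-1}$, and $\mathcal P$ the component of $G^+$ containing $P_j$. The indicator of $\mathcal V\cap\mathcal P$ is locally constant on $G^-\cap G^+$. Let $\omega\in H^1(G^-\cup G^+;\mathbb Z)$ be its Mayer–Vietoris coboundary. If a loop is cut into paths lying alternately in $G^-$ and $G^+$, the value of $\omega$ on it is the alternating sum of the indicator at the junctions. This value is zero for a loop made of two paths.

Consider the circle $|y|=R$ at a time $t\in I$, and put $\bar\theta=(\theta^-+\theta^+)/2$. Wherever $|m|\le R/2$, the tangential derivative of $m$ exceeds $4$ in modulus. So $m-\bar\theta$ has exactly ten zeros on the circle. They cut it into ten arcs, each containing one marked point, that lie alternately in $G^-$ and $G^+$.

By Statement 4.1, the only junction in $\mathcal V\cap\mathcal P$ is the one between $V_{j-1}$ and $P_j$. Thus $\omega=\pm1$ on the circle. The circle is therefore not contractible in $G^-\cup G^+$, which gives a). It also generates $\pi_1(Y)=\mathbb Z$, which gives b). $\square$

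We now define what it means for the four saddles to collide with precision $\delta$. Let $M$ be a constant, to be fixed in Lemma 4.1, and put
$$\Psi_\delta(s)=\tfrac r2s+\min\big(\tfrac r2s,\,M\delta\big)-\delta .$$
For $x_0=(y_0,t_0)$ put
$$\ell_j(t)=y_0+a_j(t-t_0),\qquad \lambda_j(t)=g(x_0)+b_j(t-t_0),$$
$$C_j^\pm(y,t)=\lambda_j(t)\pm\Psi_\delta(|y-\ell_j(t)|).$$
Call $x_0$ *$\delta$-sharp* if, for every $j$, the function $C_j^-$ joins the valleys and $C_j^+$ joins the hills at time $t_0$. The origin is $3\varepsilon$-sharp, as one sees by following the bisecting rays at time $0$.

Let $x_0$ be $\delta$-sharp, with $|x_0|+\delta\le\sqrt\varepsilon$. By (T), at each time $|t|\le1$ there is a path $\gamma_j^-(t)$ from $V_{j-1}$ to $V_j$ in $\{g<C_j^-+e\}$. There is also a path $\gamma_j^+(t)$ from $P_{j-1}$ to $P_j$ in $\{g>C_j^+-e\}$. They meet at a point $w_j(t)$, at which necessarily $\Psi_\delta<e$. Hence
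$$|w_j(t)-\ell_j(t)|\le\tfrac2r(\delta+e),\qquad |g(w_j(t),t)-\lambda_j(t)|\le\delta+e. \tag{4.5}$$

Fix $i\ne j$, and put $\kappa=b/(20L)$ and $T_0=4/(r\kappa)$. Consider times with $|t|\le1$ and $|t-t_0|\ge T_0\delta$. Put $B_j(t)=B(\ell_j(t),\kappa|t-t_0|)$. For small $\varepsilon$ this disc contains $w_j(t)$, and on it $|g-\lambda_j|<b|t-t_0|/4$. The same holds for $i$.

Let $\Omega(t)$ be the plane set on which $g(\cdot,t)-(\lambda_i+\lambda_j)/2$ has the sign of $\lambda_j-\lambda_i$. It contains $B_j(t)$ and one of the paths $\gamma_j^\pm(t)$. Let $Q(t)$ be the endpoint of that path in the upper half-plane. The disc $B_i(t)$ lies outside $\Omega(t)$, and one of the paths $\gamma_i^\pm(t)$, prolonged by a ray, joins it to infinity outside $\Omega(t)$.

Let $y\in B_i(t)$ and $y'\in B_j(t)$. Start from $\arg(Q(t)-y)\in(0,\pi)$, and continue $\arg(\cdot-y)$ along a path from $Q(t)$ to $y'$ in $\Omega(t)$. This gives a determination $\alpha(y,y',t)$ of $\arg(y'-y)$. It does not depend on the path, since no loop in $\Omega(t)$ winds about $y$. Consequently it is continuous in $(y,y',t)$.

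**STATEMENT 4.3.** *Every value of $\alpha$ with $t>t_0$ exceeds every value with $t<t_0$ by more than $2\pi$.*

*Proof.* On each side of $t_0$ the admissible triples $(y,y',t)$ form a connected set. On it, $y'-y$ stays within the angle $\pi/8$ of $\pm(a_j-a_i)$. So it suffices to show that
$$\alpha(a_i,a_j,1)-\alpha(-a_i,-a_j,-1)=3\pi .$$
For small $\varepsilon$ these two triples are admissible, and by (4.2) their values can be computed along the upper arms of $f$.

For each $s$, the images under $h_s$ of the two upper arms of $z_j$ give two determinations of $\arg(y_j(s)-y_i(s))$, both continuous in $s$. They coincide. Indeed, the loop formed by the two original arms and the arc between their marked points lies in the closed upper half-plane and meets the axis only at $z_j$. So it does not wind about $z_i$. As $s$ goes from $-1$ to $1$, the common determination increases by $3\pi$. $\square$

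**LEMMA 4.1.** *There are constants $M$ and $K$ such that the following holds for small $\varepsilon$. If $x_0$ is $\delta$-sharp and $|x_0|+\delta\le\sqrt\varepsilon$, then some point within $K\delta$ of $x_0$ is $\delta/2$-sharp.*

*Proof.* We measure distances, durations and differences of values in units of $\delta$. Thus $\delta=1$, and slopes are unchanged. The constants will be fixed in the order
$$K,\quad M,\quad K_1,\quad T,\quad \eta_0,\dots,\eta_3,\quad \varepsilon.$$
Put $I=[t_0-T,t_0+T]$. In the original units, $I\subset[-1,1]$ and the bounds required of $\theta_0(0)$ hold, because $|x_0|+\delta\le\sqrt\varepsilon$.

*a) Construction of thin gates.* Let $\theta=C_j^-$. Let $\theta'$ be a test function of type $j$, $r$-Lipschitz in $y$, that does not join the valleys at time $t_0$. Assume that
$$\theta'-\theta\ge-K_1\ \text{ everywhere},\qquad \theta'-\theta\ge1\ \text{ for }|y-\ell_j|\ge K_1. \tag{4.6}$$

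Let $0<\eta<1$ and $\varphi=(\eta+\theta-\theta')_+$. Using a partition of unity in the variable $y-\ell_j(t)$, write $\varphi=\varphi_1+\dots+\varphi_N$, where each $\varphi_k\ge0$ has support of diameter at most $\eta$ in that variable. The number $N$ and the Lipschitz norms of the $\varphi_k$ are bounded in terms of $\eta$ and $K_1$.

Add to $\theta$, one after another, the functions $(\eta/N-\varphi_k)/N'$ for $k=1,\dots,N$, and run through this cycle $N'$ times. The final function is $\min(\theta+\eta,\theta')$, which does not join the valleys. At the end of each cycle we have a convex combination of it and $\theta$, and this combination is $r$-Lipschitz in $y$. Take $N'$ so large that every intermediate function is a test function within $\eta$ of such a combination, and every step has size at most $\eta$.

Some step leads from a function $\theta^-$ that joins the valleys to a function $\theta^+$ that does not. This pair is a gate. The corresponding $\varphi_k$ is not identically zero, since raising a test function preserves a connection of the valleys. Let $y=\ell(t)$ be the line of direction $\nu_j$ through a point where $\varphi_k>0$. We call the pair an *$\eta$-gate* with *axis* $\ell$. With $\sigma(\eta)=\eta/(NN')$, we have
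$$\begin{gathered}\theta^+-\theta^-=\sigma(\eta)\ \text{ for }|y-\ell|>\eta,\qquad |\theta^+-\theta^-|\le\eta,\\ |\ell-\ell_j|\le K_1,\qquad |\theta^\pm-\lambda_j|\le\Psi_1(|y-\ell_j|)+K_1+4 .\end{gathered} \tag{4.7}$$
On the axis,
$$\theta'<\theta+\eta,\qquad \theta^-\ge\theta'-2\eta. \tag{4.8}$$

Starting from $C_j^+$ and exchanging hills and valleys also gives gates satisfying (4.7), together with the mirror image of (4.8). We call these $\eta$-gates too.

We shall use only four values of $\eta$. Take $\varepsilon$ so small that $e\le\sigma(\eta)/8$ on $I$ for each of them. By Statement 4.2 a), at each time in $I$ there is a point within $\eta$ of the axis where $\theta^+-e\le g\le\theta^-+e$. Therefore
$$|g-\theta^\pm|\le(L+4)\eta\quad\text{on the axis, for } t\in I. \tag{4.9}$$

*b) Axes of different types nearly meet.* Let $\ell$ be the axis of an $\eta$-gate $(\theta^-,\theta^+)$ of type $i$, and put $\sigma=\sigma(\eta)$. Let $\ell'$ be the axis of an $\eta'$-gate of type $j\ne i$, with $(L+4)\eta'\le\sigma/8$. We claim that, if $T$ is large, then $|\ell(t)-\ell'(t)|\le\eta$ for some $t\in I$.

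Suppose not. Let $t_-$ be the end of $I$ at which $\lambda_j<\lambda_i$, and let $t_+$ be the other end. In this step $O(1)$ denotes a bound depending only on $K_1,L,r$. By (4.7), at time $t_-$,
$$\theta^\pm-e\ \ge\ C_j^-+(b-2r)T-O(1). \tag{4.10}$$

Follow $\gamma_j^-(t_-)$ from $Q(t_-)$ to $w_j(t_-)$, and then the segment to $\ell'(t_-)$. On this path $g\le C_j^-+O(1)$, so for large $T$ it lies in $G^-$. If $T\ge T_0$ and $\kappa T>K_1+1$, it also lies in $\Omega(t_-)$. It therefore misses $B(\ell(t_-),\eta)\subset B_i(t_-)$. In the same way, at time $t_+$ we get a path from $\ell'(t_+)$ to $Q(t_+)$ in $G^+\cap\Omega(t_+)$.

Along $\ell'$, by (4.9), the function $g$ is within $\sigma/8$ of an affine function of slope $b_j$. Along the same line, the slopes of $\bar\theta=(\theta^-+\theta^+)/2$ are within $4r$ of $b_i$. So $g-\bar\theta$ is within $\sigma/8$ of a monotone function of $t$. By (4.10) and its counterpart at $t_+$, this monotone function is negative at $t_-$ and positive at $t_+$.

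The points of $\ell'$ where $g-\bar\theta<3\sigma/8$ lie in $G^-$, and those where $g-\bar\theta>-3\sigma/8$ lie in $G^+$. Hence $\ell'$, traversed from $t_-$ to $t_+$, is a path in $G^-$ followed by a path in $G^+$.

We now have a path from $Q(t_-)$ to $Q(t_+)$. Close it by the short arc of the circle $|y|=R$ between these neighboring marked points, at time $t_+$, and by the time segment at $Q(t_-)$. The resulting loop satisfies the hypothesis of Statement 4.2 b), so it does not wind about $\ell$. On the closing part, $y-\ell(t)$ stays in the upper half-plane. It follows that
$$\alpha(\ell(t_+),\ell'(t_+),t_+)-\alpha(\ell(t_-),\ell'(t_-),t_-)$$
equals the variation of $\arg(\ell'(t)-\ell(t))$ from $t_-$ to $t_+$. Since $\ell'-\ell$ is affine, this variation is less than $\pi$ in modulus. This contradicts Statement 4.3 and proves the claim.

*c) The new point.* Choose $1>\eta_0>\eta_1>\eta_2>\eta_3$ with $(L+4)\eta_l\le\sigma(\eta_k)/8$ whenever $k<l$. For $j=1,2,3$ apply a) with $\theta'=C_j^+$ and $\eta=\eta_j$. Condition (4.6) holds as soon as $K_1\ge3/r$.

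By (4.8), the three axes pass within $3/r$ of $x_0$. By b), any two of them pass within $\eta_1$ of each other. Their directions are linearly independent, so there is a point $x^*=(y^*,t^*)$ within $O(\eta_1)$ of all three. Moreover $|x^*-x_0|\le K$, where $K$ depends only on $r$.

By b) again, the axis of any $\eta_0$-gate passes within $\eta_0$ of two of these three axes whose types differ from its own. Since any three of the $\nu_j$ are independent, it passes within $O(\eta_0)$ of $x^*$. The implied constants in this step are absolute.

*d) The new point is $1/2$-sharp.* Let $\widetilde C_j^\pm$ be the functions built from $x^*$ and $\Psi_{1/2}$, and put $\theta'=\widetilde C_j^--1/4$. Then
$$\theta'-C_j^-=(\Psi_1-\Psi_{1/2})(|y-\ell_j|)+O(LK+1),$$
where the last term is bounded independently of $M$. The function $\Psi_1-\Psi_{1/2}$ is at least $-1/2$, and equals $(M-1)/2$ for arguments at least $2M/r$. So we can fix $M$, and then $K_1$, in such a way that (4.6) holds.

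Suppose $\theta'$ does not join the valleys at time $t_0$. By a), (4.8) and (4.9), there is an $\eta_0$-gate on whose axis $g\ge\theta'-(L+6)\eta_0$ for $t\in I$. We may assume $T>K+1$. Then c) gives
$$g(x^*)\ge\theta'(x^*)-O(L\eta_0)=g(x^*)+\tfrac14-O(L\eta_0),$$
which is false for small $\eta_0$.

So $\theta'$ joins the valleys at time $t_0$. As $e(t^*)<1/4$, rule (T) shows that $\widetilde C_j^-$ joins them at time $t^*$. Symmetrically, $\widetilde C_j^+$ joins the hills. $\square$

We can now finish the proof of the theorem. Start from the origin and apply Lemma 4.1 repeatedly. We obtain $\delta_k$-sharp points $x_k$ with $\delta_k=3\varepsilon2^{-k}$. The lemma remains applicable, since $|x_k|+\delta_k\le(6K+3)\varepsilon\le\sqrt\varepsilon$.

The points $x_k$ converge to a point $x$. Passing to the limit in (4.5), we get, for small $|s|$,
$$|g(x+s\nu_j)-g(x)-b_js|\le2(1+2L/r)\,\varepsilon|s| .$$
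As $g$ is differentiable, $\langle\nabla g(x),\nu_j\rangle=b_j+O(\varepsilon)$ for $j=1,\dots,4$. For small $\varepsilon$ this contradicts (4.1). $\square$

**REMARK 4.1.** For $n\ge3$ no choice of derivative gives a criterion like Theorem 3.1 iv). Indeed, the four inequalities $\operatorname{dist}\big((x,p),gr\,\Gamma_j\big)\le0$ can be satisfied in the limit one at a time, but not together.

## Appendix. A double obstacle problem.

The construction below is the standard bounded penalization of Lewy and Stampacchia (see [6]), applied to the envelopes of [7].

**THEOREM A1.** *Let $f$ be $L$-Lipschitz on $\mathbb R^2$, with $L>0$. There are a constant $K=K(L)$ and functions $g_\lambda\in C^1(\mathbb R^2)$, $\lambda>0$, with the following properties.*

i) $|g_\lambda-f|\le L^2\lambda$.

ii) $|\nabla g_\lambda|\le K$ *and* $|\nabla g_\lambda(y)-\nabla g_\lambda(y')|\le K(|y-y'|/\lambda)^{1/2}$.

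iii) *For each $y$, either $g_\lambda$ is harmonic near $y$, or $\nabla g_\lambda(y)$ is a proximal subgradient or supergradient of $f$ at a point of $B(y,K\lambda)$.*

*Proof.* Replacing $f$ by $f(\lambda\,\cdot)/\lambda$, we may assume $\lambda=1$. Put
$$\psi^-(y)=\max_z\big(f(z)-\tfrac12|y-z|^2\big)-L^2,\qquad \psi^+(y)=\min_z\big(f(z)+\tfrac12|y-z|^2\big)+L^2 .$$
These functions are Lipschitz, and
$$f-L^2\le\psi^-\le f-\tfrac12L^2,\qquad f+\tfrac12L^2\le\psi^+\le f+L^2 .$$
The function $\psi^-+|y|^2/2$ is convex and $\psi^+-|y|^2/2$ is concave. So $\Delta\psi^-\ge-2$ and $\Delta\psi^+\le2$ in the sense of distributions.

For small $\sigma>0$, let $\chi_\sigma$ be a nondecreasing Lipschitz function equal to $0$ on $(-\infty,-\sigma]$ and to $1$ on $[0,\infty)$. In the disc $B(0,1/\sigma)$ solve
$$\Delta g=2\chi_\sigma(g-\psi^+)-2\chi_\sigma(\psi^--g),$$
with $g=f$ on the boundary. The right side is bounded and nondecreasing in $g$, so a solution is obtained by minimizing a convex functional.

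On $\{g>\psi^+\}$ we have $\Delta g=2\ge\Delta\psi^+$, so this set is empty by the maximum principle. In the same way $g\ge\psi^-$. Thus $|\Delta g|\le2$, and the oscillation of $g$ on unit discs is bounded in terms of $L$. The interior estimates for Poisson's equation give ii) away from the boundary. Let $\sigma\to0$ along a subsequence. The limit $g_1$ satisfies i) and ii), lies between $\psi^-$ and $\psi^+$, and is harmonic where $\psi^-<g_1<\psi^+$.

Suppose $g_1(y)=\psi^-(y)$, and let $z$ realize the maximum in the definition of $\psi^-(y)$. Then
$$g_1(y')\ge f(z')-\tfrac12|y'-z'|^2-L^2$$
for all $y',z'$, with equality at $(y,z)$. Varying $y'$ gives $\nabla g_1(y)=z-y$, so $|z-y|\le K$. Varying $z'$ shows that $z-y$ is a proximal supergradient of $f$ at $z$. Contact with $\psi^+$ gives a proximal subgradient in the same way. $\square$

## References

[1] J. M. Borwein, M. Fabian, I. Kortezov, P. D. Loewen, The range of the gradient of a continuously differentiable bump, *J. Nonlinear Convex Anal.* 2 (2001), 1–19.

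[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[3] M.-O. Czarnecki, L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients, *Trans. Amer. Math. Soc.* 358 (2006), 4467–4520.

[4] T. Iwaniec, L. V. Kovalev, J. Onninen, Diffeomorphic approximation of Sobolev homeomorphisms, *Arch. Ration. Mech. Anal.* 201 (2011), 1047–1067.

[5] M. Kashiwara, P. Schapira, *Sheaves on Manifolds*, Springer, 1990.

[6] D. Kinderlehrer, G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[7] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986), 257–266.

[8] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.

[9] S. N. Samborski, Set-valued differentiation as an operator, arXiv preprint, September 2005.

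[10] N. Vichery, Homological differential calculus, arXiv:1310.4845.

[11] J. Warga, Derivative containers, inverse functions, and controllability, in *Calculus of Variations and Control Theory* (D. L. Russell, ed.), Academic Press, 1976.

[12] D. Zhong, Monotone Sobolev functions: approximation, critical points, and level sets, arXiv:2609.34295.
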